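\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pz}{\mathbf{Pr}_0}
\newcommand{\Ex}{\mathbf{E}}
\begin{document}

\title{Variable Degrees and the Inconsistency Probability of Sparse Equations over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m$ independent, uniformly random equations in $n$ variables over $\mathbb{F}_2$. Each equation has a prescribed set of at most $k$ variables, and each variable lies in at least $\delta\ge1$ of these sets. Horak and Semaev proved that the probability $q$ of consistency lies between $2^{n-m}(3-W)/2$ and $2^{n-m}$, where $W$ is an explicit sum attached to the hypergraph of the system. We prove that
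\[
q=2^{n-m}\,W^{-1/2+O(\delta2^{k-\delta})}
\]
with an absolute implied constant. Thus the exponent tends to $-1/2$ when $\delta-k-\log_2k\to\infty$, and we show that a bounded difference does not suffice. For $\delta\ge k+\log_2k+2$ we prove a sharp lower bound on $q$ in terms of the degrees and find all cases of equality. In the $2$-sparse case, we prove a corrected form of the conjectured formula for cycles, and we extend the theorem on extremal forests to all graphs with $m<n$ and no isolated vertices.
\end{abstract}

\section{Introduction}

Let $k\ge2$, let $X$ be a set of $n$ variables over $\mathbb{F}_2$, and let $X_1,\dots,X_m$ be subsets of $X$ with $1\le|X_i|\le k$, not necessarily distinct. We call $\X=(X,\{X_1,\dots,X_m\})$ a \emph{$k$-sparse} hypergraph. The degree $d_v$ of $v\in X$ is the number of indices $i$ with $v\in X_i$. The minimum degree is denoted by $\delta$, and we always assume $\delta\ge1$.

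\subsection{Problem}

Choose functions $f_i:\mathbb{F}_2^{X_i}\to\mathbb{F}_2$ independently and uniformly, and let $S$ be the set of solutions of
\begin{equation}\label{system}
f_1(X_1)=0,\ \dots,\ f_m(X_m)=0.
\end{equation}
The problem is to estimate the inconsistency probability $p(\X)=\mathbf{Pr}(S=\emptyset)$ or, equivalently, $q(\X)=1-p(\X)$. For $I\subseteq[m]=\{1,\dots,m\}$ write $X_I=\bigcup_{i\in I}X_i$, and put
\[
W=2^{n-m}\sum_{I\subseteq[m]}2^{-|X_I|}.
\]
In this notation, the general bound of Horak and Semaev \cite[Theorem 6]{HS} is
\begin{equation}\label{HS}
2^{n-m}\,\frac{3-W}{2}\le q(\X)\le2^{n-m}.
\end{equation}
They also showed that $q(\X)\sim2^{n-m}$ for the complete $k$-uniform hypergraph with $k$ fixed \cite[Theorem 8]{HS}.

\subsection{Motivation}

The two sides of \eqref{HS} are close only when $W$ is close to $1$. If the degrees are bounded and $n$ grows, then $W$ grows exponentially. The lower bound is then negative, and the upper bound is too large by an exponential factor (Proposition~\ref{all}).

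Theorem~\ref{A} identifies this factor as $W^{1/2+o(1)}$ whenever $\delta-k-\log_2k\to\infty$. Nothing is assumed about $n$, the maximum degree, or the intersections of the edges. Proposition~\ref{sharp} shows that this range of $\delta$ is optimal. For comparison, a $k$-uniform $k$-regular hypergraph has $m=n$, so for large $k$ the range includes systems with $m=(1+o(1))n$.

Theorem~\ref{B} gives a lower bound with no error term for $\delta\ge k+\log_2k+2$. It is attained exactly by the disjoint unions of repeated $k$-edges. Section~\ref{fixed} gives, for fixed $k$, a necessary and sufficient condition for $q(\X)\sim2^{n-m}$. Section~\ref{two} treats cycles and extremal graphs.

\subsection{Sparse equations, $k$-SAT and independent sets}

Several of our tools come from other problems. Counting only locally extremal solutions is a standard way to improve first moment bounds for random $k$-SAT \cite{DB,KKKS} and other Boolean constraints \cite{CDD}. Proposition~\ref{first} and the upper bound on $q(\X)$ in Proposition~\ref{all} are instances of it. Lemma~\ref{janson} uses Janson's Laplace transform argument \cite{Janson}.

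The integer $2^mW$ counts the independent sets of the incidence graph of $\X$. The upper bound on $W$ in Proposition~\ref{all} is an inequality of the known type found in \cite{Kahn,SSSZ}, and Theorem~\ref{B} is an analogue of such inequalities for $q(\X)$. Sums over connected sets like those below go back to Sapozhenko \cite{Sap}. Cannon and Perkins \cite{CP} studied them for bipartite graphs with sufficiently unbalanced degrees. Our task is to compare these sums with $q(\X)$. The main steps are a bound on triples of solutions (Lemma~\ref{triples}) and an inequality for a single edge (Lemma~\ref{edge}).

\section{Bounds on inconsistency probability}

Throughout, we put
\[
D=\ln\frac{2^{n-m}}{q(\X)},\qquad\eta=\delta\,2^{k-\delta}.
\]
We identify subsets of $X$ with vectors in $\mathbb{F}_2^X$, so $T+T'$ is the symmetric difference. For $T\subseteq X$ let
\[
E(T)=\{i:X_i\cap T\ne\emptyset\},\quad e(T)=|E(T)|,\quad w(T)=2^{-e(T)},\quad\overline T=X_{E(T)}.
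\]
Counting the pairs $(T,I)$ with $T\cap X_I=\emptyset$ in two ways gives $W=\sum_{T\subseteq X}w(T)$.

Two vertices are \emph{adjacent} if some edge contains both. Connectedness and components of a subset of $X$ refer to the graph that this relation induces on the subset. Let $\cC$ be the family of non-empty connected sets. Given a linear order on $X$, put
\[
\Gamma_v=\sum_{T\in\cC,\ \min T=v}w(T),\qquad\Gamma=\sum_v\Gamma_v=\sum_{T\in\cC}w(T).
\]

\subsection{Auxiliary results}

We use two known inequalities. Harris's inequality \cite{Harris} says that two decreasing functions of independent bits have non-negative covariance. The generalized H\"older inequality \cite{Finner,Friedgut} says that, if each element of a finite set $Y$ lies in at least $a\ge1$ of the subsets $Y_1,\dots,Y_r$, then for non-negative functions $h_j$,
\begin{equation}\label{holder}
\sum_{A\subseteq Y}\prod_jh_j(A\cap Y_j)\le\prod_j\Big(\sum_{A\subseteq Y_j}h_j(A)^a\Big)^{1/a}.
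\end{equation}

The values of the functions $f_i$ are independent fair bits. Let $\Pz$ and $\Ex_0$ denote probability and expectation conditional on $\emptyset\in S$. The values at non-zero arguments remain independent, so $\Pz(T\in S)=w(T)$. We also note that
\begin{equation}\label{flip}
\text{if $a,b\in S$ and $K$ is a component of $a+b$, then $a+K\in S$.}
\end{equation}
Indeed, each edge meets at most one component, so on each edge $a+K$ agrees with $a$ or with $b$.

Let $H$ be a uniformly random subset of $X$, independent of \eqref{system}. For $T\in\cC$, let $\cA_T$ be the event that $T\in S$ and $\min T\in H$. Under $\Pz$, it is an intersection of some of the independent events $\{f_i(b)=0\}$, $b\ne0$, and $\{v\in H\}$. Disjoint sets $T$ use disjoint families of these events.

\begin{proposition}\label{first}
For every linear order on $X$,
\begin{equation}\label{identity}
e^{-D}=\Pz(\text{no }\cA_T\text{ occurs}).
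\end{equation}
Moreover, with $\ell_v=-\ln(1-2^{-d_v})$ and $F(y)=\ln\frac2{1+e^{-y}}$,
\begin{equation}\label{DF}
D\le\sum_vF(2^{d_v}\ell_v\Gamma_v)\le\tfrac12(1+2^{-\delta})\Gamma.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{flip}, a solution $a$ is lexicographically first in $S$ if and only if there is no $T\in\cC$ with $a+T\in S$ and $\min T\in a$. Translation by $a$ preserves the distribution of $S$. Hence $a$ is the first solution with probability $2^{-m}\Pz(\text{no }\cA_T\mid H=a)$. Summing over $a$ gives \eqref{identity}.

Apply Harris's inequality for each fixed $H$ and then average over $H$. This gives
\[
e^{-D}\ge\prod_v\frac12\Big(1+\prod_{T\in\cC,\ \min T=v}(1-w(T))\Big).
\]
If $v\in T$, then $w(T)\le2^{-d_v}$, so $-\ln(1-w(T))\le2^{d_v}\ell_vw(T)$ by convexity. This proves the first inequality in \eqref{DF}. The second follows from $F(y)\le y/2$ and $2^{d_v}\ell_v\le1+2^{-d_v}$.
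\end{proof}

\begin{proposition}\label{all}
For every $k$-sparse hypergraph,
\begin{gather*}
2^{n-m}W^{-1}\le q(\X)\le2^{n-m}\prod_v(1-2^{-d_v-1}),\\
\prod_v(1+2^{-d_v})\le W\le\prod_v\big(1+(2^k-1)2^{-d_v}\big)^{1/k}.
\end{gather*}
\end{proposition}

\begin{proof}
We have $\Ex|S|=2^{n-m}$ and $\Ex|S|^2=2^{n-m}W$, so the Cauchy--Schwarz inequality gives the first bound. The events $\cA_{\{v\}}$ are independent and have probabilities $2^{-d_v-1}$, so \eqref{identity} gives the second. The third follows from $e(T)\le\sum_{v\in T}d_v$.

For the last, write $2^mW=\sum_{I\subseteq[m]}\prod_vh_v(I\cap E(v))$, where $h_v(\emptyset)=2$ and $h_v=1$ otherwise. To the sets $E(v)$ add $k-|X_i|$ copies of each singleton $\{i\}$, each with the constant function $1$. Then \eqref{holder} gives
\[
2^mW\le2^{m-\sum_vd_v/k}\prod_v(2^{d_v}-1+2^k)^{1/k}.\qedhere
\]
\end{proof}

\subsection{Sums over connected sets}

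For $U\subseteq X$ and $I\subseteq[m]$, let $\cB(U,I)$ be the family of sets $B\subseteq U$, including $\emptyset$, all of whose components meet $X_I$. If $T\in\cC$, $\emptyset\ne T_0\subseteq T$ and $T\setminus T_0\subseteq U$, then $T\setminus T_0\in\cB(U,E(T_0))$.

\begin{lemma}\label{explore}
Let $\rho,\gamma>0$, $z\ge1$ and $\beta_u\ge1$ $(u\in X)$. Suppose that, for all $u\in X$ and $i\in E(u)$,
\[
\rho\prod_{v\in X_i\setminus\{u\}}\beta_v\le\gamma,\qquad z(1+\gamma^{d_u-1})\le\beta_u,\qquad2z\le\beta_u^{d_u}.
\]
Then for all $U$ and $I$,
\[
\sum_{B\in\cB(U,I)}\rho^{|E(B)\setminus I|}\,z^{|U\cap X_{I\cup E(B)}|}\le\prod_{i\in I}\ \prod_{u\in X_i\cap U}\beta_u.
\]
\end{lemma}

\begin{proof}
Denote the two sides by $\Phi(U,I)$ and $\Pi(U,I)$. We use induction on $|U|$. If $U\cap X_I=\emptyset$, both sides equal $1$. Otherwise choose $u\in U\cap X_I$ and put
\[
j=|E(u)\cap I|,\qquad U'=U\setminus\{u\},\qquad I'=I\cup E(u).
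\]
Let $B\in\cB(U,I)$. If $u\notin B$, then $B\in\cB(U',I)$. If $u\in B$, then $B\setminus\{u\}\in\cB(U',I')$. Hence
\[
\Phi(U,I)\le z\big(\Phi(U',I)+\rho^{d_u-j}\Phi(U',I')\big)\le z\beta_u^{-j}(1+\gamma^{d_u-j})\,\Pi(U,I),
\]
by induction and the first hypothesis. The factor in front of $\Pi(U,I)$ is convex in $j$. By the other two hypotheses it is at most $1$ at $j=1$ and at $j=d_u$, and therefore for all $1\le j\le d_u$.
\end{proof}

\begin{lemma}\label{plain}
If $\delta\ge k+\log_2k+2$, then for all $U$ and $I$,
\[
\sum_{B\in\cB(U,I)}2^{-|E(B)\setminus I|}\le\prod_{i\in I}\ \prod_{u\in X_i\cap U}2^{1/d_u}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{explore} with $\rho=1/2$, $z=1$, $\beta_u=2^{1/d_u}$ and $\gamma=2^{(k-1)/\delta-1}$. Only the second hypothesis needs checking. We have $\gamma\ge1/2$ and $\gamma^\delta\le1/16$, so $d\gamma^d$ decreases for $d\ge\delta$. Thus
\[
d_u\gamma^{d_u-1}\le2\delta\gamma^\delta=\eta\le\frac{k+\log_2k+2}{4k}\le\frac58<\ln2,
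\]
and $1+\gamma^{d_u-1}\le1+(\ln2)/d_u\le\beta_u$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{A}
For every $k$-sparse hypergraph with minimum degree $\delta\ge1$,
\[
q(\X)=2^{n-m}\,W^{-1/2+\varepsilon},\qquad\text{where}\quad|\varepsilon|\le\min\big\{\tfrac12,\ 1000\,\delta\,2^{k-\delta}\big\}.
\]
In particular, $\varepsilon\to0$ uniformly as $\delta-k-\log_2k\to\infty$.
\end{theorem}

A \emph{block} of degree $d$ consists of $k$ vertices and $d$ copies of the edge containing them all. Its consistency probability is $1-(1-2^{-d})^{2^k}$. Put
\[
\psi_k(d)=2^{d-k}\big(1-(1-2^{-d})^{2^k}\big).
\]

\begin{theorem}\label{B}
For every $k$-sparse hypergraph with $\delta\ge k+\log_2k+2$,
\[
q(\X)\ge2^{n-m}\prod_{v\in X}\psi_k(d_v)^{1/k}.
\]
Equality holds if and only if $\X$ is a disjoint union of blocks.
\end{theorem}

\noindent\textbf{Remark 1.} The function $(3-W)/2$ in \eqref{HS} is the tangent to $W^{-1/2}$ at $W=1$. So the lower bound of \cite{HS} is the linear approximation of the main term in Theorem~\ref{A}. We have not optimized the constant $1000$.

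\medskip
\noindent\textbf{Remark 2.} For a $k$-uniform hypergraph, Theorem~\ref{B} reads
\[
q(\X)\ge\prod_v\big(1-(1-2^{-d_v})^{2^k}\big)^{1/k}.
\]
For example, together with Proposition~\ref{all} it gives $0.9977^n\le4^nq(\X)\le0.9991^n$ for every $3$-uniform $9$-regular hypergraph. For $n\ge564$, the bounds \eqref{HS} give only $4^nq(\X)\le1$ in this case.

\subsection{Proof of Theorem \ref{A}}

By Proposition~\ref{all}, $0\le D\le\ln W$, so $|\varepsilon|\le1/2$. We may therefore assume in this subsection that $\eta<1/2000$. Then $\delta>k$. Put
\[
L=\frac1{12\eta}>e^4,\quad\rho=\frac{L^{1/\delta}}2,\quad z=e^{1/(2\delta)},\quad\beta=(2z)^{1/\delta},\quad\gamma=\rho\beta^{k-1}.
\]
We have $2^k\rho^\delta=1/(12\delta)$ and $z^k<2$. Hence $z\gamma^\delta\le1/(12\delta)$ and $1/2\le\gamma<1$. It follows that
\[
z(1+\gamma^{d_u-1})\le z\Big(1+\frac1{6\delta}\Big)\le e^{2/(3\delta)}\le\beta,
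\]
so Lemma~\ref{explore} applies with all $\beta_u=\beta$. Taking $U=X\setminus\{v\}$ and $I=E(v)$, we get
\begin{equation}\label{tilt}
\sum_{T\in\cC,\ v\in T}\rho^{e(T)}z^{|\overline T|}\le z\gamma^{d_v}\le\frac1{12\delta}.
\end{equation}
Since $w(T)\le\rho^{e(T)}/L$ for $T\ne\emptyset$, and $|\overline T|\le\delta z^{|\overline T|}$, this gives
\begin{equation}\label{local}
\sum_{T\in\cC,\ v\in T}w(T)|\overline T|\le\eta.
\end{equation}

\begin{lemma}\label{WG}
If $\eta<1/2000$, then $(1-\eta/2)\Gamma\le\ln W\le\Gamma$.
\end{lemma}

\begin{proof}
For $T,T'\in\cC$ write $T\sim T'$ if $T'$ meets $\overline T$. This relation is symmetric. Using $1\le\frac12(x+x^{-1})$ and then \eqref{local}, we obtain, summing over ordered pairs,
\begin{equation}\label{pairs}
\sum_{T\sim T'}w(T)w(T')\le\sum_{T\in\cC}\frac{w(T)}{|\overline T|}\sum_{T'\sim T}w(T')|\overline{T'}|\le\eta\Gamma.
\end{equation}
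Let $W(x)=\sum_{A\subseteq X}w(A)x^{\kappa(A)}$ for $0\le x\le1$, where $\kappa(A)$ is the number of components of $A$. Let $W_T(x)$ be the same sum over the sets $A$ disjoint from $\overline T$. Since $w$ is multiplicative over components, $W'(x)=\sum_{T\in\cC}w(T)W_T(x)$. A set that meets $\overline T$ has a component $T'\sim T$, so
\[
0\le W(x)-W_T(x)\le xW(x)\sum_{T'\sim T}w(T').
\]
By \eqref{pairs}, $(1-x\eta)\Gamma\le W'(x)/W(x)\le\Gamma$. Now integrate over $[0,1]$.
\end{proof}

It remains to bound $D$ from below in terms of $\Gamma$. Call an ordered pair $(T,T')$ a \emph{triangle} if $T$, $T'$ and $T+T'$ all belong to $\cC$. Let $\Theta$ be the sum of $\Pz(T,T'\in S)$ over all triangles.

\begin{lemma}\label{triangle}
Suppose that $\emptyset\in S$, that $T\in S\cap\cC$, and that another member of $S\cap\cC$ meets $T$. Then $(T,T')$ is a triangle for some $T'\in S$.
\end{lemma}

\begin{proof}
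Call $P\subseteq X$ \emph{admissible} if $P\notin\{\emptyset,T\}$ and $T\cup P$ is connected. If $P$ is admissible, so is $T+P$. So is every component $K$ of $P$. Indeed, $K$ meets $T$ or is adjacent to it. Also $K=T$ would make $P=T\cup P$ connected, and hence equal to $T$.

By assumption there is an admissible $P\in S$. Choose one with $|P\setminus T|$ minimum. By \eqref{flip} we may replace $P$ by one of its components, so we assume that $P$ is connected. Let $K$ be a component of $T+P$ and put $T'=T+K$. Then $T'$ is admissible, and $T'\in S$ by \eqref{flip}.

We have $T'\setminus T=K\setminus T\subseteq P\setminus T$, so minimality gives $P\setminus T\subseteq K$. Hence the other components of $T+P$ lie in $T\setminus P$, and $T'$ is the union of $P$ with these components. Since $T\cup P$ is connected, each of them is adjacent to $(T\cup P)\setminus(T+P)=T\cap P$. Thus $T'$ is connected, and so is $T+T'=K$.
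\end{proof}

\begin{lemma}\label{janson}
$D\ge(\Gamma-\Theta)/2$.
\end{lemma}

\begin{proof}
Let $Y$ be the number of events $\cA_{T'}$ that occur, and let $Y_T$ count those with $T'\cap T\ne\emptyset$. Put $\Psi(x)=\Ex_0e^{-xY}$ for $x\ge0$. Conditioning on $\cA_T$ leaves a product measure and does not change the distribution of $Y-Y_T$. So Harris's inequality gives
\[
\Ex_0[\mathbf 1_{\cA_T}e^{-xY}]\ge\Ex_0[\mathbf 1_{\cA_T}e^{-xY_T}]\;\Ex_0e^{-x(Y-Y_T)}\ge e^{-x}\,\Pz(\cA_T,\ Y_T=1)\,\Psi(x).
\]
The left sides add up to $-\Psi'(x)$. By \eqref{identity}, $\Psi(x)\to e^{-D}$ as $x\to\infty$. Dividing by $\Psi(x)$ and integrating over $[0,\infty)$, we get $D\ge\sum_{T\in\cC}\Pz(\cA_T,\ Y_T=1)$.

Now $\sum_T\Pz(\cA_T)=\Gamma/2$. By Lemma~\ref{triangle} and the independence of $H$ and $S$, we have $\sum_T\Pz(\cA_T,\ Y_T\ge2)\le\Theta/2$.
\end{proof}

\begin{lemma}\label{triples}
If $\eta<1/2000$, then $\Theta\le2000\,\eta\,\Gamma$.
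\end{lemma}

\begin{proof}
Write a triangle as $T=A\cup C$, $T'=B\cup C$, with $A,B,C$ pairwise disjoint. Triangles then correspond to the ordered triples of disjoint sets whose three pairwise unions lie in $\cC$. For such a triple, $A\cup B\cup C$ is connected. Put
\[
R_B=E(B)\cup\big(E(A)\cap E(C)\big),
\]
and define $R_A$ and $R_C$ symmetrically. The set $R_B$ consists of the indices $i$ with $T'\cap X_i\notin\{\emptyset,T\cap X_i\}$. Hence
\[
\Pz(T,T'\in S)=2^{-e(T)-|R_B|}.
\]
In $e(T)+|R_B|$, an edge is counted once if it meets exactly one of $A,B,C$, and twice if it meets at least two. So this probability is symmetric in $A,B,C$.

For $I\subseteq[m]$ let $g(I)=(8|I|+|X_I|)/(2\delta)$. This function is subadditive and strictly increasing under inclusion. Call a triple \emph{good} if $g(R_B)\ge\max\{g(R_A),g(R_C)\}$. By symmetry, good triples contribute at least $\Theta/3$.

Consider a good triple. Since $E(T)\subseteq R_A\cup R_C$, we have $g(R_B)\ge g(E(T))/2$. Also $|R_B|\ge\delta$. This is clear if $B\ne\emptyset$. If $B=\emptyset$, then $A\ne\emptyset$ and $R_B\subseteq R_A=E(A)$, which forces $R_B=E(A)$. Therefore
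\begin{align}
2^{-|R_B|}&=\rho^{|R_B|}z^{|X_{R_B}|}\,(e^4/L)^{|R_B|/\delta}\,e^{-g(R_B)}\nonumber\\
&\le\rho^{|R_B|}z^{|X_{R_B}|}\,(e^4/L)\,e^{-g(E(T))/2}.\label{good}
\end{align}
Fix $T\in\cC$, and let $\Omega(T)$ be the sum of $\rho^{|R_B|}z^{|X_{R_B}|}$ over all triangles with $A\cup C=T$. We claim that
\begin{equation}\label{omega}
\Omega(T)\le e^{g(E(T))/2}.
\end{equation}
Together with \eqref{good}, this gives $\Theta\le3e^4\Gamma/L=36e^4\eta\Gamma\le2000\eta\Gamma$.

To prove \eqref{omega}, first fix $A$, and put $I=E(A)\cap E(C)$ and $U=X\setminus T$. Let $B_0\in\cB(U,I)$ be the union of the components of $B$ that meet $X_I$. Let $B_1,B_2,\dots$ be the other components. Each of them meets $\overline T$, because $T\cup B$ is connected. The set $R_B$ is the disjoint union of $I$, $E(B_0)\setminus I$, $E(B_1),E(B_2),\dots$. Thus
\[
\rho^{|R_B|}z^{|X_{R_B}|}\le z^{|T|}\rho^{|I|}\cdot\rho^{|E(B_0)\setminus I|}z^{|U\cap X_{I\cup E(B_0)}|}\cdot\prod_{j\ge1}\rho^{e(B_j)}z^{|\overline{B_j}|}.
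\]
Sum over $B_0$ by Lemma~\ref{explore}. Sum over the unordered families $\{B_1,B_2,\dots\}$ by \eqref{tilt} and $1+x\le e^x$. The result is
\[
\Omega(T)\le z^{|T|}e^{|\overline T|/(12\delta)}\sum_{A\subseteq T}\ \prod_{i\in E(T)}h_i(A\cap X_i),
\]
where $h_i$ equals $1$ at $\emptyset$ and at $T\cap X_i$, and equals $\rho\beta^{|X_i\setminus T|}$ at the other subsets of $T\cap X_i$.

The sum of the values of $h_i^\delta$ is at most $2+\rho^\delta(2z)^k\le3$. Each vertex of $T$ lies in at least $\delta$ of the sets $T\cap X_i$. By \eqref{holder}, the sum over $A$ is at most $3^{e(T)/\delta}$. Finally, $\delta|T|\le k\,e(T)$ gives $|T|\le e(T)$. Hence
\[
\ln\Omega(T)\le\frac{(\frac12+\ln3)\,e(T)+|\overline T|/12}{\delta}\le\frac{2e(T)+|\overline T|/4}{\delta}=\frac{g(E(T))}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Lemmas~\ref{WG}, \ref{janson} and \ref{triples} give
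\[
D\ge(\tfrac12-1000\eta)\Gamma\ge(\tfrac12-1000\eta)\ln W.
\]
By \eqref{DF} and Lemma~\ref{WG},
\[
D\le\frac{1+\eta}{2-\eta}\ln W\le(\tfrac12+\eta)\ln W.
\]
Since $D=(\frac12-\varepsilon)\ln W$, the bound on $\varepsilon$ follows. The last assertion follows from $\eta=k2^{k-\delta}+(\delta-k)2^{k-\delta}$.
\end{proof}

\subsection{Optimality of the degree condition}

The next example shows that the error term in Theorem~\ref{A} has the right order. It also shows that no condition $\delta\ge k+\log_2k+j$ with constant $j$ forces $\varepsilon\to0$ as $k\to\infty$.

\begin{proposition}\label{sharp}
For each integer $j\ge1$ there is a sequence of $k$-uniform hypergraphs, with $k\to\infty$ and $\delta=k+\log_2k+j$, along which $\eta\to2^{-j}$ and $\varepsilon\to2^{-j}/192+O(4^{-j})$.
\end{proposition}

\begin{proof}
Let $k$ run through the powers of $2$. Take $k$ disjoint blocks of degree $\delta$, and add one edge containing one vertex from each block. Put $\mu=2^{-j-1}$, so that $2^{k-1-\delta}=\mu/k$. Then
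\[
W=\tfrac12\big(1+(2^k-1)2^{-\delta}\big)^k+\tfrac12\big(1+(2^{k-1}-1)2^{-\delta}\big)^k\to\tfrac12(e^{2\mu}+e^\mu).
\]
A block has a solution with a given value at its chosen vertex with probability $a=1-(1-2^{-\delta})^{2^{k-1}}\sim\mu/k$, independently for the two values. Condition on all blocks being consistent, and let $J$ count the blocks that allow both values. Then $J$ is binomial with parameters $k$ and $a/(2-a)$, so it tends to a Poisson variable with mean $\mu/2$. The additional equation can be satisfied with probability $1-2^{-2^J}$. Since $\psi_k(\delta)^k\to e^{-\mu}$,
\[
e^{-D}=2\psi_k(\delta)^k\,\Ex\big(1-2^{-2^J}\big)\to e^{-3\mu/2}\Big(1+\frac34\mu+\frac{15}{64}\mu^2+O(\mu^3)\Big).
\]
In the limit, $D=\frac34\mu+\frac3{64}\mu^2+O(\mu^3)$ and $\ln W=\frac32\mu+\frac18\mu^2+O(\mu^3)$. Hence $\varepsilon=\frac12-D/\ln W\to\mu/96+O(\mu^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{B}}

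In this subsection $\delta\ge k+\log_2k+2\ge k+3$. Order $X$ so that $v<u$ implies $d_v\ge d_u$. For $v\in X_i$ put
\[
y_{i,v}=\ell_v\prod_{u\in X_i,\ u>v}2^{d_v/d_u}.
\]
Since $\ell_v\le2^{1-d_v}$, both $y_{i,v}$ and $2^{k-1}\ell_v$ are at most $2^{k-\delta}\le1/8$.

We have $F(0)=0$ and $F'(y)=1/(1+e^y)$. So $F$ is increasing. As $yF'(y)$ is strictly increasing on $(0,1]$, $F(y)$ is a strictly convex function of $\ln y$ there. Also $2F'(2y)\ge2e^{-y}F'(y)\ge\frac74F'(y)$ for $0\le y\le1/8$. Hence
\begin{equation}\label{double}
F(2y)-F(2y')\ge\tfrac74\big(F(y)-F(y')\big)\qquad(0\le y'\le y\le1/8).
\end{equation}

\begin{lemma}\label{edge}
Under these assumptions, for each edge $X_i$,
\[
\sum_{v\in X_i}\frac{F(y_{i,v})}{d_v}\le\sum_{v\in X_i}\frac1{kd_v}\sum_{j=1}^kF(2^{j-1}\ell_v).
\]
The inequality is strict unless $|X_i|=k$ and all vertices of $X_i$ have the same degree.
\end{lemma}

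\begin{proof}
Let $X_i$ consist of $v_1>\dots>v_r$, and write $d_j,\ell_j,y_j$ for the quantities attached to $v_j$. Then $d_1\le\dots\le d_r$. The function $-2^d\ln(1-2^{-d})$ decreases in $d$, so $1\le2^{d_j-d_h}\le\ell_h/\ell_j$ for $h<j$. Therefore
\[
y_j=2^{j-1}\ell_j\prod_{h<j}2^{(d_j-d_h)/d_h}\le(2^{j-1}\ell_j)^{1-(j-1)/\delta}\prod_{h<j}(2^{j-1}\ell_h)^{1/\delta}.
\]
For $1\le j\le k$, put $M_{h,j}=F(2^{j-1}\ell_h)/d_h$ if $h\le r$, and $M_{h,j}=0$ if $h>r$. Convexity in $\ln y$ and $d_h\le d_j$ give, for $j\le r$,
\begin{equation}\label{M}
\frac{F(y_j)}{d_j}\le M_{j,j}+\frac1\delta\sum_{h<j}(M_{h,j}-M_{j,j}).
\end{equation}
For $r<j\le k$ the right side is non-negative. For $1\le a\le k$ put
\[
\Delta_{a,j}=M_{a,j}-M_{a+1,j},\qquad P_a=\sum_{j\le a}\Delta_{a,j},\qquad Q_a=\sum_{a<j\le k}\Delta_{a,j}.
\]
The right sides of \eqref{M} for $j=1,\dots,k$ add up to $\sum_a(P_a+\frac a\delta Q_a)$. The right side of the lemma is $\sum_a\frac ak(P_a+Q_a)$. The terms with $a=k$ agree. So it suffices to prove
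\begin{equation}\label{PQ}
bP_a\le a(1-k/\delta)\,Q_a\qquad(1\le a<k,\ b=k-a).
\end{equation}
For $a<r$,
\[
\Delta_{a,j}=\frac{F(2^{j-1}\ell_a)-F(2^{j-1}\ell_{a+1})}{d_a}+\Big(\frac1{d_a}-\frac1{d_{a+1}}\Big)F(2^{j-1}\ell_{a+1}).
\]
Also $\Delta_{r,j}=M_{r,j}$, and $\Delta_{a,j}=0$ for $a>r$. In all cases \eqref{double} gives $\Delta_{a,j+1}\ge\frac74\Delta_{a,j}\ge0$. Since $\frac74>\frac53$, we obtain
\begin{align*}
P_a&\le\Delta_{a,a}\sum_{h=0}^{a-1}\Big(\frac35\Big)^h\le\Delta_{a,a}\sum_{h=0}^{a-1}\frac{12}{(h+3)(h+4)}=\frac{4a}{a+3}\,\Delta_{a,a},\\
Q_a&\ge\Delta_{a,a}\sum_{h=1}^b\Big(1+\frac{2h}3\Big)=\frac{b(b+4)}3\,\Delta_{a,a}.
\end{align*}
Moreover $1-k/\delta\ge3/(a+b+3)$. Thus \eqref{PQ} follows from $4(a+b+3)\le(a+3)(b+4)$, which is equivalent to $b\le ab$.

The bound on $Q_a$ is strict if $\Delta_{a,a}>0$. This holds for some $a<k$ unless $r=k$ and $d_1=\dots=d_k$.
\end{proof}

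\begin{proof}[Proof of Theorem \ref{B}]
Lemma~\ref{plain}, with $U=\{u:u>v\}$ and $I=E(v)$, gives
\[
2^{d_v}\ell_v\Gamma_v\le\prod_{i\in E(v)}y_{i,v}^{1/d_v}.
\]
By \eqref{DF}, convexity in $\ln y$, and Lemma~\ref{edge},
\begin{equation}\label{chain}
D\le\sum_v\frac1{d_v}\sum_{i\in E(v)}F(y_{i,v})\le\frac1k\sum_v\sum_{j=1}^kF(2^{j-1}\ell_v).
\end{equation}
With $x=1-2^{-d_v}$ we have
\[
\exp\Big(-\sum_{j=1}^kF(2^{j-1}\ell_v)\Big)=\prod_{j=1}^k\frac{1+x^{2^{j-1}}}2=\frac{1-x^{2^k}}{2^k(1-x)}=\psi_k(d_v).
\]
This proves the bound. A disjoint union of blocks attains it by the definition of $\psi_k$.

Conversely, suppose that equality holds. By Lemma~\ref{edge}, every edge consists of $k$ vertices of equal degree. Suppose that edges $X_i\ne X_j$ share a vertex $v$, and take $u\in X_i\setminus X_j$. We may choose the order so that $u$ is the first and $v$ the second vertex of degree $d_v$. Then $y_{i,v}=2^{k-2}\ell_v$ and $y_{j,v}=2^{k-1}\ell_v$. By strict convexity, the first inequality in \eqref{chain} is strict, a contradiction. So any two edges are equal or disjoint.
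\end{proof}

\section{Inconsistency probability for fixed $k$}\label{fixed}

Put $\lambda=\sum_v2^{-d_v}$. For $n\ge2$, let $\sigma$ be the minimum of $|E(u)\setminus E(v)|$ over ordered pairs of distinct vertices. The next theorem replaces $W$ by the simpler sum $\lambda$.

\begin{theorem}\label{C}
Let $k$ be fixed, and consider any sequence of $k$-sparse hypergraphs.
\begin{enumerate}
\item $q(\X)\sim2^{n-m}$ if and only if $\lambda\to0$.
\item If $\sigma\to\infty$, then $q(\X)=2^{n-m}\exp\big(-(\frac12+o(1))\lambda\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{all} gives $\lambda/2\le D\le(2^k-1)\lambda/k$, which proves the first statement.

For the second, note that $\delta\ge\sigma\to\infty$. By Theorem~\ref{A} and Lemma~\ref{WG}, it suffices to show that $\Gamma\sim\lambda$. This time order $X$ by non-decreasing degree. A set $T\in\cC$ with $\min T=v$ and $T\ne\{v\}$ contains a neighbour $u>v$ of $v$. Put $g_u=|E(u)\setminus E(v)|$. Apply Lemma~\ref{plain} with $I=E(\{u,v\})$ and $U=\{u':u'>v,\ u'\ne u\}$. Once $\delta\ge2k$, such sets $T$ containing a given $u$ have total weight at most
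\[
\big(2^{(k-1)/d_v-1}\big)^{d_v+g_u}\le2^{k-1-d_v-g_u/2}.
\]
The vertex $v$ has at most $kd_v$ neighbours. At most $2k$ of them lie in half or more of the edges at $v$, and these have $g_u\ge\sigma$. The other neighbours $u>v$ have $g_u\ge d_v/2$, since $d_u\ge d_v$. So
\[
1\le2^{d_v}\Gamma_v\le1+2^{k-1}\big(2k\,2^{-\sigma/2}+kd_v2^{-d_v/4}\big)=1+o(1),
\]
uniformly in $v$.
\end{proof}

The second statement applies to all simple graphs with $\delta\to\infty$. It also applies to the complete $k$-uniform hypergraph $\X_k$, where $\sigma=\binom{n-2}{k-1}$. There it determines the asymptotic value of the error term in \cite[Theorem 8]{HS}:
\[
p(\X_k)=1-\frac{2^n}{2^{\binom nk}}+\Big(\frac12+o(1)\Big)\frac{n2^n}{2^{\binom nk+\binom{n-1}{k-1}}}.
\]

\section{$2$-sparse systems of equations}\label{two}

In this section $\X$ is a simple graph $G$, and $P_j$ and $C_j$ denote the path and the cycle with $j$ edges. Put
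\[
s=\frac{17+\sqrt{97}}{32},\qquad t=\frac{17-\sqrt{97}}{32},\qquad c=\frac12+\frac{13}{2\sqrt{97}}.
\]

\subsection{Preliminaries}

Call a vertex \emph{free} if it takes both values on $S$. Let $\phi_G(v)$ be the probability that $v$ is free, given that the system is consistent. We use the following results of \cite[Lemma 11 and Theorems 14, 16, 19]{HS}.
\begin{enumerate}
\item[(a)] $q(P_j)=cs^j+(1-c)t^j$, and no tree with $j$ edges has larger consistency probability.
\item[(b)] If $G'$ is obtained by attaching a new leaf $u$ at $v$, then
\[
q(G')=\frac{12+3\phi_G(v)}{16}\,q(G),\qquad\phi_{G'}(u)=\frac{4+5\phi_G(v)}{12+3\phi_G(v)}.
\]
\item[(c)] Among forests with $n$ vertices, $m$ edges and no isolated vertices, $q$ is maximized by the disjoint union of $n-m$ paths whose lengths differ by at most one.
\end{enumerate}

\subsection{Consistency probability of a cycle}

Conjecture 20 of \cite{HS} is the formula below with last term $8^{1-n}$. That term appears to be a misprint: for $n=3$ it gives $2337/4096$, whereas $q(C_3)=2397/4096$.

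\begin{theorem}\label{cycle}
For $n\ge3$, $\ q(C_n)=s^n+t^n-4^{-n}-\frac12\,8^{-n}$.
\end{theorem}

\begin{proof}
Let $N_j$ be the Boolean product of $j$ independent uniform $2\times2$ zero-one matrices, with $N_0$ the identity. Then $q(P_j)=\mathbf{Pr}(N_j\ne0)$, and $q(C_n)$ is the probability that the diagonal of $N_n$ is non-zero.

A matrix with unequal rows has one of four types: a single $1$, a full row and a zero row, a permutation matrix, or three $1$'s. Let $u_j,r_j,\pi_j,\tau_j$ be the respective probabilities for $N_j$. A non-zero matrix with zero diagonal has the first or third type. Swapping columns preserves the distribution of $N_n$, so
\[
q(C_n)=q(P_n)-\tfrac12(u_n+\pi_n).
\]
Equal rows stay equal under multiplication on the right. Checking the sixteen possible right factors for each type gives
\begin{align*}
16u_{j+1}&=8u_j+6r_j+4\pi_j+2\tau_j,&16\pi_{j+1}&=2\pi_j,\\
16r_{j+1}&=4u_j+9r_j+2\pi_j+\tau_j,&16\tau_{j+1}&=4\pi_j+4\tau_j.
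\end{align*}
Hence $\pi_j=8^{-j}$ and $2\pi_j+\tau_j=2\cdot4^{-j}$. It follows that the vector $(u_j-2\cdot4^{-j},\,r_j+2\cdot4^{-j})^{\top}$ is multiplied at each step by $\frac1{16}\left(\begin{smallmatrix}8&6\\4&9\end{smallmatrix}\right)$, which has eigenvalues $s$ and $t$. By (a), $q(P_j)-\frac12u_j+4^{-j}$ is a linear combination of $s^j$ and $t^j$. It equals $2$ for $j=0$ and $17/16$ for $j=1$, so it is $s^j+t^j$.
\end{proof}

\subsection{Graphs with maximum probability}

We now remove from (c) the assumption that the graph has no cycles.

\begin{lemma}\label{cyclic}
If $G$ is connected and has $n$ vertices and $m\ge n$ edges, then $q(G)<s^mc^{\,n-m}$.
\end{lemma}

\begin{proof}
First, $\phi_G(v)\le9/23$ whenever $d_v\ge2$. To see this, fix all equations not containing $v$. The events that there is a solution with $v=0$, and one with $v=1$, are then independent and have the same probability $y$. Each equation at $v$ must have a root with the given value of $v$, so $y\le(3/4)^2$. Thus $y^2\le\frac9{23}(2y-y^2)$, and we average over the fixed equations.

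The increasing map $x\mapsto(4+5x)/(12+3x)$ has the fixed point $\phi^*=(\sqrt{97}-7)/6>9/23$. By (b) and induction on the number of vertices, $\phi_G(v)\le\phi^*$ for every vertex of a connected graph containing a cycle.

We prove the lemma by induction on $m$. For a cycle it follows from Theorem~\ref{cycle}, since $t<1/4$. If $G$ has a leaf, delete it and use (b) together with $(12+3\phi^*)/16=s$.

Otherwise $m>n$, and some edge $uv$ on a cycle has $d_u\ge3$. The graph $G'=G-uv$ is connected and contains a cycle. A consistent system on $G'$ remains consistent after adding the equation on $uv$ with probability $1/2$ if neither end is free, and with probability $3/4$ if exactly one is. Hence
\[
\frac{q(G)}{q(G')}\le\frac12+\frac{\phi_{G'}(u)+\phi_{G'}(v)}4\le\frac12+\frac{9/23+\phi^*}4<0.72<\frac sc.\qedhere
\]
\end{proof}

\begin{theorem}
Let $n/2\le m<n$. Among all simple graphs with $n$ vertices, $m$ edges and no isolated vertices, $q$ is maximized by the disjoint union of $n-m$ paths whose lengths differ by at most one. No graph containing a cycle attains the maximum.
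\end{theorem}

\begin{proof}
Let $G$ contain a cycle, and let its tree components have $m_1,\dots,m_r$ edges. In the other components together, the number of edges exceeds the number of vertices by $r-(n-m)\ge0$. By (a), $h(j)=q(P_j)/s^j$ is increasing and smaller than $c$. Since $q$ is multiplicative over components, (a) and Lemma~\ref{cyclic} give
\[
q(G)<s^mc^{\,n-m-r}\prod_{j=1}^rh(m_j)\le s^m\prod_{j=1}^{n-m}h(m_j).
\]
Increase $m_1$ until $m_1+\dots+m_{n-m}=m$. The right side does not decrease, and it becomes the consistency probability of a union of paths with $n$ vertices and $m$ edges. Now apply (c).
\end{proof}

\section{Small degrees}

Proposition~\ref{sharp} shows that the degree condition is needed for the exponent $-1/2$ in Theorem~\ref{A}. We do not know whether it is needed in Theorem~\ref{B}. For smaller degrees we have proved only the weaker lower bound of Proposition~\ref{all}, and we leave the following open.

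\begin{conjecture}
The inequality of Theorem~\ref{B} holds for every $k$-sparse hypergraph.
\end{conjecture}

\end{document}
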